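# A Strength Theorem for $s$-Slope Cuts with a Random Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract** The slope theorems for the infinite relaxation produce facets, but they do not say how strong the resulting cuts are. We answer this question for mixed-integer corner relaxations with $m\ge2$ rows, rational columns, positive costs and a uniformly random feasible right-hand side. Consider one round of all cuts from continuous piecewise linear minimal functions with at most $s$ slopes. The fraction of the average gap that these cuts are guaranteed to close is $0$ when $s\le m$. When $m+1\le s\le 2^m$ it is $\sqrt{(\log s)/m}$, up to a factor polylogarithmic in $m$. In the plane, the best single 3-slope facet closes at least $4/9$ of the average gap. For a worst-case right-hand side no fixed number of slopes gives any guarantee, and we find the exact number needed when there are $n$ continuous columns of rank $m$.

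**Keywords** Integer Programming, Cutting Planes, Corner Polyhedron, Infinite Relaxation, 3-Slope Theorem

**Mathematics Subject Classification** 90C10, 90C11

## 1 Introduction

Take an optimal simplex tableau of a mixed-integer program, keep the $m$ rows whose basic variables are integer, and drop the sign constraints on these variables. What remains is Gomory's *corner relaxation* [14]:

$$\sum_{j=1}^n r^jx_j+\sum_{j=1}^d p^jy_j\in b+\mathbb Z^m,\qquad x\in\mathbb R^n_+,\quad y\in\mathbb Z^d_+. \tag{CP}$$

An *instance* consists of rational columns $r^j,p^j$ and an objective $c\cdot x+\gamma\cdot y$ with positive coefficients. We allow $n=0$ or $d=0$, and we assume that (CP) is feasible for some $b\notin\mathbb Z^m$. Let $z(b)$ be the minimum of the objective over (CP). The linear relaxation has value $0$, so $z(b)$ is the gap that cuts have to close.

**Minimal functions and their cuts.** Let $b\notin\mathbb Z^m$. Gomory and Johnson [15] showed that the *minimal* valid functions of the infinite relaxation are the functions $\pi:\mathbb R^m\to\mathbb R_+$ that vanish at $0$, are $\mathbb Z^m$-periodic and subadditive, and satisfy $\pi(r)+\pi(b-r)=1$ for all $r$.

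An *$s$-slope function* is a continuous function that is piecewise linear over a locally finite polyhedral complex and has at most $s$ gradients. A minimal $s$-slope function gives the following valid inequality for (CP) [16]:

$$\sum_j\psi_\pi(r^j)x_j+\sum_j\pi(p^j)y_j\ge1,\qquad\text{where }\ \psi_\pi(r)=\lim_{h\downarrow0}\frac{\pi(hr)}h. \tag{1}$$

**Slope theorems.** The next result is due to Gomory and Johnson [15] for $m=1$, to Cornuéjols and Molinaro [10] for $m=2$, and to Basu, Hildebrand, Köppe and Molinaro [8] in general. We refer to [10] for the definition of a facet.

**Theorem 1 ($(m+1)$-Slope Theorem)** *A minimal $(m+1)$-slope function on $\mathbb R^m$ that does not factor through a linear map to $\mathbb R^{m-1}$ is a facet.*

Cornuéjols and Molinaro suggested that their 3-slope facets are important for two rows, as 2-slope functions are for one row. They also asked how such facets can lead to stronger cuts.

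We now know that, for rational $b$, the facets of Theorem 1 are dense among the continuous minimal functions [9, 19]. For $m=1$ they also yield every facet of a cyclic group problem [18]. These results do not settle the question of strength, because uniform approximation of $\pi$ gives no control over the coefficients $\psi_\pi(r^j)$.

**Strength of cuts.** Strength has mostly been studied without integer nonbasic variables, that is, for $d=0$. With two rows, triangle cuts then approximate the corner polyhedron within a factor 2, while split cuts can be arbitrarily weak [6]. Probabilistic comparisons in this setting are more favorable to splits [7, 11].

With $m$ rows, Averkov, Basu and Paat [1] proved that lattice-free sets with at most $s$ facets give a factor depending only on $m$ exactly when $s>2^{m-1}$. For simplices they obtained the factor $\mathrm{Flt}(m)4^{m-1}q$. Here $q$ is the denominator of $b$ and $\mathrm{Flt}(m)\ge m$ is the flatness constant.

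**Our results.** We allow arbitrary instances and average only over the right-hand side. Since the columns are rational, the feasible right-hand sides form a closed subgroup $G$ of $\mathbb R^m/\mathbb Z^m$. We draw $b$ uniformly from $G$.

Let $z_s(b)$ be the minimum of the objective over the real points $(x,y)\ge0$ that satisfy (1) for every minimal $s$-slope function. Define

$$\alpha(m,s)=\inf\frac{\mathbb E\,z_s(b)}{\mathbb E\,z(b)},$$

where the infimum is over all instances with $m$ rows. (Our estimates compare $z_s$ pointwise with Borel functions, so they hold for its upper and lower integrals alike.)

**Theorem 2 (Strength Theorem)** *Let $m\ge2$. If $s\le m$, then $\alpha(m,s)=0$. If $m+1\le s\le2^m$, then*

$$\frac1{C\log^4m}\sqrt{\frac{\log s}m}\ \le\ \alpha(m,s)\ \le\ C\sqrt{\frac{\log s}m},$$

*where $C$ is an absolute constant. For $s=m+1$ the lower bound is achieved using only facets given by Theorem 1.*

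Thus $m+1$ is exactly the number of slopes at which a guarantee independent of the data appears. Polynomially many slopes improve this guarantee by at most a polylogarithmic factor, and guaranteeing a constant fraction takes exponentially many.

The instances that prove the first assertion defeat all minimal functions of $m-1$ integer combinations of the rows, whatever their number of slopes. In particular, two-row cuts can be arbitrarily stronger than one-row cuts even on average.

There is also a guarantee for a single cut.

**Theorem 3** *Let $z^*(b)$ be the supremum of the bounds obtained by adding one cut (1) from a facet given by Theorem 1. For every instance, $\mathbb E\,z^*\ge\frac1{m+2}\mathbb E\,z$. If $m=2$, then $\mathbb E\,z^*\ge\frac49\mathbb E\,z$.*

The averaging cannot be removed. Let $u(m,n)$ be the number of facets of the cyclic $m$-polytope with $n+1$ vertices. For example, $u(2,n)=n+1$.

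**Theorem 4** *Let $n\ge m\ge2$, and consider the instances with $n$ continuous columns of rank $m$ and any number of integer columns. If $s\ge u(m,n)$, then $z_s(b)=z(b)$ for all these instances and all $b$. If $s<u(m,n)$, then the ratio $z_s(b)/z(b)$ can be arbitrarily small.*

The proof of the lower bound in Theorem 2 has three steps. We first show that replacing the convex hull of the scaled continuous columns by a simplex gives a relaxation whose value is certified by $(m+1)$-slope facets. Next, this convex hull is approximated on average by randomly rotated cubes, at a loss of about $\sqrt m$. The main step passes from a cube to a simplex. A geometric approximation would lose another factor $m$ here. We prove a covering theorem for compact groups which shows that a well-chosen simplex loses only $O(\log^2m)$.

## 2 Notation and Definitions

Logarithms are natural, and $C$ denotes an absolute constant that may change from line to line. We identify vectors with their classes modulo $\mathbb Z^m$ when convenient. For $S\subseteq G$, we write $|S|$ for its Haar probability and $jS$ for its $j$-fold sumset. If $|S|>1/2$, then $S$ meets $b-S$ for every $b\in G$. Hence

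$$|S|>1/2\quad\Longrightarrow\quad S+S=G. \tag{2}$$

**Relaxations from polytopes.** Given an instance, let $U$ be the span of the $r^j$ and let $k=\dim U$. The image of $U$ modulo $\mathbb Z^m$ lies in $G$. Put

$$B=\operatorname{conv}\{0,r^1/c_1,\dots,r^n/c_n\},\qquad Y(t)=\Big\{\sum_jp^jy_j:\ y\in\mathbb Z^d_+,\ \gamma\cdot y\le t\Big\}.$$

For a polytope $T$ containing $0$, let $\psi_T(r)=\inf\{t\ge0:r\in tT\}$, and define

$$z_T(b)=\min\Big\{t+\gamma\cdot y:\ t\ge0,\ y\in\mathbb Z_+^d,\ b\in tT+\sum_jp^jy_j+\mathbb Z^m\Big\},\qquad \mu(T)=\sup_{b\in G}z_T(b).$$

The function $z_T$ is subadditive and has closed sublevel sets. Moreover $z_B=z$.

The *size* of $T$ is its number of facets plus $m-\dim T$, where a point counts as having one facet. A simplex of any dimension has size $m+1$.

**Two basic facts.**

**Lemma 1** *Let $\pi$ be a minimal $s$-slope function. Then $\pi\le\psi_\pi$, and $\psi_\pi$ is the maximum of at most $s$ linear functions. If $s\le m$, then $\pi$ is invariant under translation by a subtorus of $\mathbb R^m/\mathbb Z^m$ of positive dimension.*

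*Proof* Letting $N\to\infty$ in $\pi(r)\le N\pi(r/N)$ gives $\pi\le\psi_\pi$. The function $\psi_\pi$ is subadditive and positively homogeneous, hence convex. It agrees with $\pi$ near $0$, so it has at most $s$ linear pieces.

By periodicity the gradient of $\pi$ has mean zero, so its values are linearly dependent. If $s\le m$, they are all orthogonal to some $v\ne0$. Then $\pi$ is invariant under the closure of $\mathbb Rv$ modulo $\mathbb Z^m$. ∎

**Lemma 2** *For every polytope $T\subseteq U$ containing $0$, we have $\mathbb E\,z_T\ge\mu(T)/4$.*

*Proof* If $z_T\le t$ with probability more than $1/2$, then $\mu(T)\le2t$ by (2). So $\Pr[z_T>t]\ge1/2$ for all $t<\mu(T)/2$. ∎

## 3 Structural Properties of the Relaxations

We start by turning $z_T$ into a cut. The construction refines the fill-in procedure of [15, 16]; compare [9, 18, 19]. To obtain the symmetry condition without adding slopes, we adapt the classical fact that a maximal numerical semigroup avoiding an odd number is symmetric [13].

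**Lemma 3** *Let $T\ni0$ be a polytope of size at most $s$, and let $0<\zeta<z_T(b)$. Then there is a minimal $s$-slope function $\pi$ for the right-hand side $b$ such that*

$$\zeta\psi_\pi\le\psi_T\qquad\text{and}\qquad\zeta\pi(p^j)\le\gamma_j\ \text{ for all }j.$$

*If $T$ is a simplex, then $\pi$ can be chosen to satisfy the hypotheses of Theorem 1.*

*Proof* After scaling $T$ and $\gamma$, we may assume $\zeta=1$. Only finitely many $y$ have $\gamma\cdot y\le1$, so the inequality $z_T(b)>1$ survives a small enlargement of $T$. Take thin pyramids until $T$ is full-dimensional, and then move its facets slightly outwards. We may thus assume $\psi_T(r)=\max_{1\le i\le s}a_i\cdot r$, where $0$ is interior to the convex hull of the $a_i$. If $T$ was a simplex, we take $s=m+1$.

*Step 1: reduction to $s=m+1$.* Choose $\lambda\in\mathbb R^s_{>0}$ with $\sum_i\lambda_ia_i=0$. The matrix with rows $a_i$ has $m$ independent columns in $\lambda^\perp$. Extend them to a basis of $\lambda^\perp$. The extended rows $(a_i,a_i')$ are the vertices of a simplex in $\mathbb R^{s-1}$ with $0$ in its interior.

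Multiply the $a_i'$ by a large number. Then $\max_i(a_i\cdot r+a_i'\cdot v)>1$ for all $r$ and all nonzero integer vectors $v$. So the hypothesis holds in $\mathbb R^{s-1}$ for the polar simplex, the columns $(p^j,0)$ and the right-hand side $(b,0)$. A function for these data restricts on $\mathbb R^m\times\{0\}$ to a function as required. From now on $s=m+1$.

*Step 2: a lattice.* Work in $\mathbb R^{m+1}$ and call the last coordinate the height $h$. Let $K$ be the epigraph of $\psi_T$, which is a simplicial cone. Put $L=\mathbb Z^m\times\{0\}$, $f=(b,1)$ and $q^j=(p^j,\gamma_j)$. The hypothesis says

$$f\notin L+K+\textstyle\sum_j\mathbb Z_+q^j. \tag{3}$$

Call a point rational if it lies in the $\mathbb Q$-span of $L$ and $f$. Such points are dense, and (3) is stable under small perturbations of $K$ and the $q^j$. Enlarge $K$ slightly to a simplicial cone with rational rays. It is the epigraph of a function $\psi\le\psi_T$ that is positive away from $0$. Replace each $q^j$ by a nearby rational point of $q^j-K$.

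Take generators of height $1$ for the rays of $K$. Double one of them if necessary, so that the sum of their heights is odd. Divide them by a large, sufficiently divisible even integer $N$. The resulting vectors $v_0,\dots,v_m$ generate a lattice $\Gamma$ containing $L$, $f$ and the $q^j$. All heights in $\Gamma$ are multiples of $1/N$. The height of $f'=f-\sum_iv_i$ is a positive odd multiple of $1/N$.

*Step 3: a symmetric monoid.* By (3) and Zorn's lemma, there is a maximal submonoid $M\subseteq\Gamma$ that contains $L$, the $v_i$ and the $q^j$, but not $f'$. Every point of $\Gamma$ of large enough height lies in $L+(K\cap\Gamma)\subseteq M$. Hence no $u\in M$ has negative height, since otherwise $f'=(f'-ju)+ju\in M$ for large $j$.

We claim that if $u,v\in\Gamma$ and $u+v=f'$, then exactly one of $u,v$ lies in $M$. They cannot both lie in $M$, so suppose that neither does. By maximality $f'-ju\in M$ for some $j\ge1$, and $j\ge2$ because $v\notin M$. So $v-\beta u\in M$ for an integer $\beta\ge1$. Likewise $u-\beta'v\in M$ for an integer $\beta'\ge1$.

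Nonnegative integer combinations of these two elements give $(1-\beta\beta')u$ and $(1-\beta\beta')v$, so $(1-\beta\beta')f'\in M$. Heights in $M$ are nonnegative, which forces $\beta=\beta'=1$. Then $\pm(u-v)\in M$, so $h(u)=h(v)$ and $h(f')=2h(u)$. This contradicts the parity of $Nh(f')$.

*Step 4: the function.* The set $M+K$ is the epigraph of

$$\pi(r)=\min_{(r',t)\in M}\big(t+\psi(r-r')\big).$$

This minimum is locally finite, so $\pi$ is an $(m+1)$-slope function. It is nonnegative, periodic and subadditive, and it vanishes at $0$. It also satisfies $\pi\le\psi_T$ and $\pi(p^j)\le\gamma_j$. Its zero set is discrete, so it does not factor through a linear map to $\mathbb R^{m-1}$.

In the basis $v_0,\dots,v_m$ we have $M+K=\{u:\lfloor u\rfloor\in M\}$. If $u$ has no integer coordinate, then $\lfloor f-u\rfloor=f'-\lfloor u\rfloor$. By Step 3, exactly one of $u$ and $f-u$ then lies in $M+K$. So for almost all $(r,t)$, we have $t\ge\pi(r)$ if and only if $1-t<\pi(b-r)$. By continuity, $\pi(r)+\pi(b-r)=1$. ∎

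Letting $\zeta$ increase to $z_T(b)$ gives the following.

**Corollary 1** *Let $T\ni0$ have size at most $s$, with all $\psi_T(r^j)$ finite. Every point $(x,y)\ge0$ that satisfies the cuts of Lemma 3 satisfies*

$$\sum_j\psi_T(r^j)x_j+\gamma\cdot y\ge z_T(b).$$

*In particular, if $T\supseteq B$, then $z_s\ge z_T$.*

The next two lemmas show that, for random $b$, the position of the origin in $B$ and the asymmetry of $B$ matter little.

**Lemma 4** *Suppose that $B\subseteq T\subseteq\lambda B+v$ with $\lambda>1$. Then $\mathbb E\,z_T\ge\mathbb E\,z/\lambda$.*

*Proof* The contraction $r\mapsto(r-v)/\lambda$ maps $B$ into itself, so its fixed point $o=-v/(\lambda-1)$ lies in $B$. Suppose that $z_T(b)\le t$. Then $b\equiv\sum_jp^jy_j+(t-\tau)u$, where $\tau=\gamma\cdot y\le t$ and $u\in T$. Now

$$(t-\tau)u-tv=(t-\tau)(u-v)+\tau(\lambda-1)o\in(\lambda t-\tau)B.$$

Therefore $z(b-tv)\le\lambda t$. Translation by $tv$ preserves the measure of $G$, so $\Pr[z_T\le t]\le\Pr[z\le\lambda t]$ for every $t\ge0$. The lemma follows. ∎

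The following argument uses a case of Ruzsa's triangle inequality. Lian, Wang and Xue [20] use the same idea for covering radii of lattices.

**Lemma 5** *If $k\ge1$ and $G=Y(t)+t(B-B)$, then $\mu(B)\le Ct\log(2k)$.*

*Proof* Let $R=Y(t)+tB$, viewed in $G$. Then $z\le2t$ on $R$, and $R-R=G$. By John's theorem [4], in suitable coordinates on $U$ the set $B$ contains a unit ball and $B-B$ lies in a ball of radius $2k$. So $(4k+1)^k$ translates of $B$ cover $B-B$, and $|R|\ge(4k+1)^{-k}$.

Let $Z\subseteq G$ be compact. Write any $g\in G$ as $r-r'$ with $r,r'\in R$. Then $(Z+R)\cap(Z+R+g)\supseteq Z+r$. Integrating over $g$ gives $|Z+R|^2\ge|Z|$. Hence $|jR|\ge|R|^{2^{1-j}}$, which exceeds $1/2$ for some $j\le C\log(2k)$. By (2), $2jR=G$. ∎

## 4 Covering Theorem

The next theorem lets us pass from cubes to simplices. Its hypothesis bounds one weighted average of the coefficients at a time. Its conclusion bounds all the coefficients at once.

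**Theorem 5 (Covering Theorem)** *Let $G$ be a closed subgroup of a torus, let $A\subseteq G$ be a compact set containing $0$, and let $g_1,\dots,g_k\in G$. Suppose that for every $w\in\mathbb R^k_{>0}$ with $\sum_iw_i=1$, every $b\in G$ can be written as*

$$b=a+\sum_ix_ig_i,\qquad a\in A,\quad x\in\mathbb Z^k,\quad\sum_iw_i|x_i|\le3. \tag{4}$$

*Then there is an integer $L\le C\log^2(2k)$ such that*

$$G=LA+\Big\{\sum_ix_ig_i:\ x\in\{0,\dots,L\}^k\Big\}.$$

### 4.1 Proof of the Covering Theorem

We show that a set which grows slowly under $A$ and the $g_i$ must be large. We then enlarge a set cheaply until it grows slowly. The first lemma is a form of Kac's return-time argument [17].

**Lemma 6** *Let $S\subseteq G$ be compact with $|S|>0$, and let $g\in G$. There is a measurable function $N:S+g\to\mathbb Z_+$ such that, for $u$ uniform in $S+g$, the point $u-N(u)g$ is uniform in $S$ and*

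$$\Pr[N\ne0]=\frac{|(S+g)\setminus S|}{|S|},\qquad\mathbb E\,N\le1.$$

*Proof* Put $N=0$ on $(S+g)\cap S$. For $j\ge1$, let $X_j$ be the set of points $u\notin S$ with $u-g,\dots,u-jg\in S$. Thus $X_1=(S+g)\setminus S$.

If $v\in X_j-jg$, then $v\in S$, and $j$ is the least positive integer with $v+jg\notin S$. So the sets $X_j-jg$ are disjoint subsets of $S$, and $\sum_j|X_j|\le|S|$. On $X_1$, let $N(u)$ be the largest $j$ with $u\in X_j$. It is finite outside a null set, which we ignore, and $\mathbb E\,N\le1$.

The map $u\mapsto u-N(u)g$ sends $X_1$ injectively into $S\setminus(S+g)$ and fixes the rest of $S+g$. It is therefore an injective piecewise translation from $S+g$ to $S$. These sets have equal measure, so the map preserves the uniform distribution. ∎

For a compact set $S$ of positive measure, write $\delta_i(S)=|(S+g_i)\setminus S|/|S|$.

**Lemma 7** *Assume the hypothesis of Theorem 5. Let $S$ be compact with $|S|>0$, and let $\theta>0$. If $|S+A|\le e^\theta|S|$ and $\sum_i\delta_i(S)\le3\theta$, then*

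$$\log\frac1{|S|}\le\log\frac43+C_0\,\theta\log(2k),$$

*where $C_0$ is an absolute constant.*

*Proof* Choose weights of sum $1$ with $w_i\ge\delta_i(S)/(6\theta)+1/(2k)$. Fix $b\in G$ and write it as in (4). Then

$$\sum_i\delta_i(S)|x_i|\le18\theta\qquad\text{and}\qquad\|x\|_1\le6k.$$

Let $u$ be uniform in $S+\sum_ix_ig_i$. For $i=k,\dots,1$ in turn, apply Lemma 6 to the set $S+\sum_{j<i}x_jg_j$ and the element $x_ig_i$. Each step produces a uniform point of the next set. We obtain random integers $N_i\ge0$ with $\mathbb E\,N_i\le1$ and $u-\sum_iN_ix_ig_i\in S$. By the triangle inequality for symmetric differences,

$$\Pr[N_i\ne0]=\frac{|(S+x_ig_i)\setminus S|}{|S|}\le|x_i|\,\delta_i(S).$$

Apply Markov's inequality twice. With probability at least $3/4$, the integer vector $\nu=(N_ix_i)_i$ has at most $144\theta$ nonzero entries and satisfies $\|\nu\|_1\le48k$.

Let $F$ be the set of sums $\sum_i\nu_ig_i$ over all integer vectors $\nu$ with these two properties. It does not depend on $b$, and it has at most $(97k^2)^{144\theta}$ elements. We have shown that $u\in S+F$ with probability at least $3/4$. Since $u+a$ is uniform in $S+b$,

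$$|(S+b)\cap(S+A+F)|\ge\tfrac34|S|\qquad\text{for every }b\in G.$$

Integrating over $b$ gives $\frac34\le|S+A+F|\le(97k^2)^{144\theta}e^\theta|S|$. ∎

We now prove the theorem. For $\nu\in\mathbb Z_+^k$, let $Q(\nu)=\{\sum_ix_ig_i:x\in\mathbb Z^k,\ 0\le x\le\nu\}$.

Let $S_0$ be compact with $0<|S_0|\le1/2$. Put $D=\log(1/|S_0|)$ and $\theta=D/(10C_0\log(2k))$. Choose $j\in\mathbb Z_+$ and $\nu\in\mathbb Z^k_+$ to maximize

$$\log|S_0+jA+Q(\nu)|-\theta\Big(j+\log\sum_ie^{\nu_i}\Big).$$

The maximum exists because the first term is bounded. Let $S=S_0+jA+Q(\nu)$.

Comparing with $(j+1,\nu)$ gives $|S+A|\le e^\theta|S|$. Increasing $\nu_i$ by one replaces $S$ by $S\cup(S+g_i)$, so

$$\log(1+\delta_i(S))\le\theta(e-1)\frac{e^{\nu_i}}{\sum_le^{\nu_l}}.$$

Since $\delta_i(S)\le1$, it follows that $\sum_i\delta_i(S)\le\theta(e-1)/\log2\le3\theta$. Lemma 7 and $D\ge\log2$ now give

$$\log\frac1{|S|}\le\log\frac43+\frac D{10}\le0.6\,D.$$

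Comparing with $(0,0)$ gives $j+\max_i\nu_i\le D/\theta+\log k\le C\log(2k)$.

Start from $S_0=A$. Taking equal weights in (4) shows that $|A|\ge(6k+1)^{-k}$. After at most $C\log(2k)$ repetitions of the step above, we reach a set of measure more than $1/2$. This set is contained in $L'A+Q(L',\dots,L')$ for some $L'\le C\log^2(2k)$. By (2), the theorem holds with $L=2L'$. ∎

## 5 The Strength Theorem

In this section we prove the lower bounds. We use two known results on approximation by polytopes.

**Lemma 8** *Every $k$-dimensional convex body lies in a simplex that is contained in a translate of $\lambda$ times the body, with $\lambda=k+2$. For convex polygons one may take $\lambda=9/4$.*

The planar bound is due to Fleischer, Mehlhorn, Rote, Welzl and Yap [12]. The general bound is classical. With respect to an inscribed simplex of maximum volume, every point of the body has barycentric coordinates at least $-1$, and these inequalities define a homothet of that simplex with ratio $k+2$.

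**Lemma 9 (Barvinok [5, Theorem 1.1], in polar form)** *Let $K=-K$ be a convex body in $\mathbb R^k$, let $\ell$ be a positive integer, and put $N=\binom{k+\ell}\ell$. If $\tau>1$ and $\tau^\ell\ge6\sqrt N$, then there is a polytope $T$ with at most $8N$ facets such that $K\subseteq T\subseteq\tau K$.*

If $k=0$, then $B$ is a point and Lemma 3 gives $z^*=z$. So we assume $k\ge1$.

### 5.1 Proof of Theorem 3

Apply Lemma 8 to $B$ inside $U$, and let $T\supseteq B$ be the resulting simplex. If $k=1$, take $T=B$ instead. The cut of Lemma 3 has coefficients at most $c_j/\zeta$ and $\gamma_j/\zeta$, so by itself it gives a bound of at least $\zeta$. Hence $z^*\ge z_T$, and Lemma 4 completes the proof. ∎

### 5.2 Proof of the lower bound in Theorem 2

**Lemma 10** *Let $v_1,\dots,v_k$ be a basis of $U$ such that $\Pi=\{\sum_ix_iv_i:\|x\|_\infty\le1\}$ lies in $B-B$. Then there is a simplex $T$ with $\Pi\subseteq T\subseteq U$ and $\mu(B)\le C\log^3(2k)\,\mu(T)$.*

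*Proof* For positive weights $w$ of sum $1$, consider the simplex

$$T_w=\Big\{\sum_ix_iv_i:\ x_i\ge-1\text{ for all }i,\ \ \sum_iw_ix_i\le1\Big\}\supseteq\Pi.$$

Its points satisfy $\sum_iw_i|x_i|\le3$. Let $t=\sup_w\mu(T_w)$, which is at most $\mu(\Pi)<\infty$. Then $G=Y(t)+tT_w$ for every $w$.

Rounding the coordinates $x_i$ towards zero shows that Theorem 5 applies with $A=Y(t)+t\Pi$ and $g_i=tv_i$. It gives $G=Y(2Lt)+2Lt(B-B)$. By Lemma 5, $\mu(B)\le Ct\log^3(2k)$. Now choose $w$ with $\mu(T_w)\ge t/2$. ∎

**The case $s=m+1$.** By John's theorem for symmetric bodies, $U$ has a Euclidean structure whose unit ball $E$ satisfies $k^{-1/2}E\subseteq B-B\subseteq E$. For every orthonormal basis $O=(u_1,\dots,u_k)$, the cube

$$\Pi_O=\{r\in U:\ |u_i\cdot r|\le1/k\text{ for all }i\}$$

therefore lies in $B-B$.

A coordinate $\xi$ of a uniformly random unit vector satisfies $\mathbb E\,e^{\lambda\xi}\le e^{\lambda^2/(2k)}$. For uniformly random $O$, this gives $\mathbb E\max_i|u_i\cdot r|\le\|r\|\sqrt{2\log(2k)/k}$. Since $r^j/c_j\in E$, we obtain

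$$\mathbb E_O\,\psi_{\Pi_O}(r^j)\le\rho\,c_j\quad\text{for }j=1,\dots,n,\qquad\text{where }\rho=\sqrt{2k\log(2k)}\ge1. \tag{5}$$

By Carathéodory's theorem, (5) also holds for some distribution on at most $n+1$ bases. We use this distribution, which does not depend on $b$. For each of these bases, let $T_O\supseteq\Pi_O$ be the simplex of Lemma 10.

Average the inequality of Corollary 1 over the simplices $T_O$, using $\psi_{T_O}\le\psi_{\Pi_O}$. Every point $(x,y)\ge0$ that satisfies the cuts from the facets of Theorem 1 then satisfies

$$\rho\,(c\cdot x+\gamma\cdot y)\ge\mathbb E_O\,z_{T_O}(b).$$

Now average over $b$. Lemmas 2 and 10 give

$$\mathbb E\,z_{m+1}\ \ge\ \frac{\mathbb E_O\,\mu(T_O)}{4\rho}\ \ge\ \frac{\mu(B)}{C\sqrt k\,\log^{7/2}(2k)}\ \ge\ \frac{\mathbb E\,z}{C\sqrt m\,\log^{7/2}m}.$$

Since $z_s$ is nondecreasing in $s$, this proves the lower bound for $m+1\le s<50m$.

**The case $50m\le s\le2^m$.** Let $\ell=\lfloor\log s/\log(50m)\rfloor$, so that $1\le\ell\le m$. Then $\binom{k+\ell}\ell\le(2em/\ell)^\ell$. Apply Lemma 9 to $B-B$ with $\tau=6\sqrt{2em/\ell}$. We get a polytope $T$ with $B-B\subseteq T\subseteq\tau(B-B)$. Its size is at most $8(2em)^\ell+m\le(50m)^\ell\le s$.

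Lemma 5 with $t=\tau\mu(T)$ gives $\mu(B)\le C\tau\log(2k)\,\mu(T)$. By Corollary 1 and Lemma 2,

$$\mathbb E\,z_s\ \ge\ \frac{\mu(T)}4\ \ge\ \frac{\mathbb E\,z}{C\log^{3/2}m}\sqrt{\frac{\log s}m}.\qquad∎$$

## 6 Tightness and Counterexamples

Sections 6.1 and 6.2 complete the proof of Theorem 2. Section 6.3 proves Theorem 4.

### 6.1 The upper bound

We use the following theorem of Banaszczyk [3]. If a closed convex set $K\subseteq\mathbb R^m$ has standard Gaussian measure at least $1/2$, then any finite sequence of vectors of length at most $1/5$ has a signed sum in $K$. The factorization and rounding steps below are standard in discrepancy theory [21, 22].

A random $m\times m$ matrix with entries $\pm1$ has mean squared determinant $m!$. Fix such a matrix $W$ with $|\det W|\ge\sqrt{m!}$. Let $r^1,\dots,r^m$ be the columns of $W^{-1}$. Consider the instance with the $2m$ continuous columns $\pm r^j$, unit costs and no integer columns.

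Here $G$ is the whole torus, and $z(b)=\min\{\|Wr\|_1:r\in b+\mathbb Z^m\}$. Comparing volumes gives $\Pr[z\le t]\le(2t)^m/(m!)^{3/2}$. Hence $\mathbb E\,z\ge m^{3/2}/C$.

Let $\pi$ be a minimal $s$-slope function. By Lemma 1 we can write $\psi_\pi(r)=\max_{l\le s}a_l\cdot Wr$. Put

$$\eta_j=\psi_\pi(r^j)+\psi_\pi(-r^j),\qquad\eta=\sum_j\eta_j>0.$$

Then $|a_{lj}|\le\eta_j$. Define $v_i=(\sqrt{\eta_j}\,W_{ji})_j$ and $\beta_l=(a_{lj}/\sqrt{\eta_j})_j$, with $0/0=0$. All these vectors have length at most $\sqrt\eta$, and $a_l\cdot Wr=\beta_l\cdot\sum_ir_iv_i$.

The set $\{u:|\beta_l\cdot u|\le\sqrt{2\eta\log(4s)}\text{ for all }l\}$ has Gaussian measure at least $1/2$. By Banaszczyk's theorem, every subset of $\{1,\dots,m\}$ is the support of a vector $\sigma\in\{0,\pm1\}^m$ with

$$\psi_\pi(\sigma)\le\Delta:=5\eta\sqrt{2\log(4s)}.$$

Given a point of $2^{-i}\mathbb Z^m$, subtracting $2^{-i}\sigma$ for a suitable such $\sigma$ gives a point of $2^{-i+1}\mathbb Z^m$. So every dyadic point is congruent modulo $\mathbb Z^m$ to a finite sum $\sum_{i\ge1}2^{-i}\sigma^i$. It follows that $\pi\le\Delta$ at dyadic points, and by continuity everywhere.

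Since $\pi(b)=1$, we get $\Delta\ge1$. This says that the point with all $2m$ coordinates equal to $5\sqrt{2\log(4s)}$ satisfies (1). Hence $z_s(b)\le10m\sqrt{2\log(4s)}$ for all $b$, and $\alpha(m,s)\le C\sqrt{(\log s)/m}$. ∎

### 6.2 At most $m$ slopes

By Lemma 1, the next theorem implies that $\alpha(m,s)=0$ for $s\le m$. It also applies to every minimal function of $m-1$ integer combinations of the rows, continuous or not.

**Theorem 6** *For every $m\ge2$ there is a constant $C_m$ with the following property. For every $d>m$ there is an instance with $d$ integer columns and no continuous columns in which the cuts from all minimal functions that are invariant under some subtorus of positive dimension together close at most a fraction $C_m/d$ of the average gap.*

*Proof* Let $q$ be a large prime and put $Q=q^{m/d}$. Given a matrix $P\in\{0,\dots,q-1\}^{m\times d}$, let $\Lambda=\{y\in\mathbb Z^d:Py\equiv0\bmod q\}$, with dual lattice $\Lambda^*$. By Lemma 11 in the appendix, we can choose $P$ of rank $m$ modulo $q$ so that:

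(i) every nonzero $u\in\Lambda^*$ has $\|u\|_1\ge d/(12Q)$;

(ii) if $u_1,\dots,u_m\in\Lambda^*$ are linearly independent and have length at most $d^3/Q$, then $qu_1,\dots,qu_m$ are linearly independent modulo $q$.

Let the $p^j$ be the columns of $P/q$, with unit costs. Then $G=q^{-1}\mathbb Z^m/\mathbb Z^m$. As $q\to\infty$, the number of points $y\in\mathbb Z_+^d$ of cost at most $dQ/6$ is

$$(1+o(1))\frac{(dQ/6)^d}{d!}\le(1+o(1))\Big(\frac e6\Big)^dq^m\le\frac{q^m}2.$$

So $\mathbb E\,z\ge dQ/12$.

Let $\pi$ be a minimal function for some nonzero $b\in G$, invariant under a subtorus of positive dimension. The subtorus contains a point $g$ of order $q$, and $g\in G$. The lattice

$$\Lambda_g=\Big\{y\in\mathbb Z^d:\ \sum_jp^jy_j\in\mathbb Zg+\mathbb Z^m\Big\}\supseteq\Lambda$$

has index $q^{m-1}$ in $\mathbb Z^d$. Hence the vectors $qu$ with $u\in\Lambda_g^*$ span only $m-1$ dimensions modulo $q$. By (ii), the $m$th successive minimum of $\Lambda_g^*$ exceeds $d^3/Q$.

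We apply the transference inequality $\lambda_{d-m+1}(\Lambda_g)\lambda_m(\Lambda_g^*)\le d$ for successive minima [2]. It gives $d-m+1$ independent vectors of $\Lambda_g$ of length at most $Q/d^2$. Let $V$ be their span. Every point of $V$ is within distance $Q/d$ of $\Lambda_g$.

Choose numbers $w_j>\pi(p^j)$ with sum $\omega$. Put

$$K=\{y\in\mathbb R^d_+:w\cdot y\le t\},\qquad t=12\,(\mathrm{Flt}(m-1)+1)\,Q\omega/d.$$

By (i), the width of $K$ along any nonzero $u\in\Lambda_g^*$ is at least

$$t\max_j\frac{|u_j|}{w_j}\ge\frac{t\|u\|_1}\omega>\mathrm{Flt}(m-1).$$

The flatness theorem [4] says that a convex body in dimension $m-1$ contains a lattice point if its width along every nonzero dual vector exceeds $\mathrm{Flt}(m-1)$. Apply it in $\mathbb R^d/V$, where the image of $\Lambda_g$ has dual $\Lambda_g^*\cap V^\perp$. We find that every translate of $K$ meets $\Lambda_g+V$.

Fix $y^0\in\mathbb Z^d$ with $\sum_jp^jy^0_j\equiv b$. Then $(Q/d)\mathbf 1+K$ meets $y^0+\Lambda_g+V$. Moving a common point by at most $Q/d$, we get $y\in y^0+\Lambda_g$ with $y\ge0$ and $w\cdot y\le t+2Q\omega/d$. By invariance under $g$ and subadditivity,

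$$1=\pi(b)=\pi\Big(\sum_jp^jy_j\Big)\le w\cdot y\le\kappa\,\frac{Q\omega}d,\qquad\text{where }\kappa=12\,\mathrm{Flt}(m-1)+14.$$

Let each $w_j$ decrease to $\pi(p^j)$. We conclude that the point $(\kappa Q/d)\mathbf 1$ satisfies the cut of $\pi$. This point does not depend on $\pi$ and has cost $\kappa Q$. The theorem follows with $C_m=12\kappa$. ∎

### 6.3 Proof of Theorem 4

The polytope $B$ is full-dimensional and has at most $n+1$ vertices. By McMullen's Upper Bound Theorem [23], it has at most $u(m,n)$ facets. Corollary 1 with $T=B$ gives the first assertion.

Now let $s<u:=u(m,n)$ and $0<\epsilon<1$. Lemma 12 in the appendix gives rational vectors $r^1,\dots,r^n$ of rank $m$ and rational points $v_1,\dots,v_u$ with two properties. Writing $B_0=\operatorname{conv}\{0,r^1,\dots,r^n\}$, we have $\psi_{B_0}(v_i)\ge1$ for all $i$. Moreover, the segment $[v_i,v_{i'}]$ meets $\epsilon B_0$ whenever $i\ne i'$.

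Take an integer $N>1/\epsilon$, the right-hand side $b=e_1/N$, and a small rational $\delta>0$. Use the continuous columns $\delta r^j$ with cost $1$, and the integer columns $p^i=b-\delta v_i$ with cost $\epsilon$. Since the continuous columns are rational and have rank $m$, (CP) is feasible.

A solution of cost less than $1$ would have $\sum_iy_i<N$ and

$$\Big(\sum_iy_i-1\Big)b+\delta\Big(\sum_jr^jx_j-\sum_iv_iy_i\Big)\in\mathbb Z^m.$$

For small $\delta$, the second term has length less than $1/N$. This forces $\sum_iy_i=1$ and $\sum_jr^jx_j=v_i$ for some $i$. But then $\sum_jx_j\ge1$, a contradiction. So $z(b)\ge1$.

We claim that the point with all $x_j=2\epsilon$ and all $y_i=2$ satisfies (1) for every minimal $s$-slope function $\pi$. This is clear if some $\pi(p^i)\ge1/2$. Otherwise, for every $i$,

$$\psi_\pi(\delta v_i)\ge\pi(\delta v_i)=1-\pi(p^i)>1/2.$$

Since $s<u$, one linear piece of $\psi_\pi$ exceeds $1/2$ at two of the points $\delta v_i$. It then exceeds $1/2$ on the segment joining them, and hence at a point of $\delta\epsilon B_0$. Therefore $\epsilon\,\psi_\pi(\delta r^j)>1/2$ for some $j$, which proves the claim. We conclude that $z_s(b)\le2\epsilon(n+u)$. ∎

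## 7 Conclusions

For a random right-hand side, the facets of the $(m+1)$-Slope Theorem come with a guarantee that depends only on the number of rows. Functions with fewer slopes have no such guarantee, and polynomially many slopes improve it by at most a polylogarithmic factor.

Several quantitative questions remain. We do not know the exact value of $\alpha(2,3)$, or which logarithmic factors in Theorem 2 are necessary. For a single facet, our results place the guarantee between $1/(m+2)$ and $C\sqrt{(\log m)/m}$.

Our results concern the strength of cuts and not the cost of finding them. The functions of Lemma 3 may have very many pieces, and the proof does not give an efficient separation algorithm. It would be useful to know how much of the guarantee survives when the number of pieces is also bounded.

## A Technical Lemmas

### A.1 Random lattices

**Lemma 11** *Fix $d>m\ge2$. For every sufficiently large prime $q$, there is a matrix $P$ of rank $m$ modulo $q$ with properties (i) and (ii) of Section 6.2.*

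*Proof* Choose $P$ uniformly at random. It has rank $m$ modulo $q$ with probability $1-o(1)$. A vector $u$ lies in $\Lambda^*$ exactly when $qu$ is integral and lies in the row space of $P$ modulo $q$. For $\rho$ given vectors that are independent modulo $q$, the probability that all lie in this row space is at most $q^{\rho(m-d)}$.

There are at most $(1+o(1))(e/6)^dq^{d-m}$ nonzero integer vectors with $\ell_1$-norm less than $dq/(12Q)$. For large $q$, all of them are nonzero modulo $q$. So (i) fails with probability less than $1/2$.

Suppose that (ii) fails, and put $X=d^3q/Q$. The vectors $qu_i$ are the rows of an integer matrix with entries in $[-X,X]$, rank $m$ over $\mathbb Q$, and some rank $\rho<m$ modulo $q$. There are $O(q^{\rho(m-\rho)})$ choices for its column space modulo $q$.

Given this space, the columns lie in a sublattice of $\mathbb Z^m$ of determinant $q^{m-\rho}$. This sublattice has $m$ independent vectors in $[-X,X]^m$, so it has a fundamental domain inside $[-mX,mX]^m$. Comparing volumes, it has $O(X^m/q^{m-\rho})$ points in $[-X,X]^m$.

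The expected number of such matrices whose rows lie in the row space of $P$ is therefore

$$O\Big(q^{\rho(m-\rho)}\,\big(X^m/q^{m-\rho}\big)^d\,q^{\rho(m-d)}\Big)=O\big(q^{-(m-\rho)^2}\big),$$

with constants depending on $m$ and $d$. Summing over $\rho<m$ shows that (ii) fails with probability $o(1)$. ∎

### A.2 Cyclic cones

**Lemma 12** *Let $n\ge m\ge2$ and $\epsilon>0$. There are rational vectors $r^1,\dots,r^n$ of rank $m$ and $u(m,n)$ rational points with the following properties, where $B_0=\operatorname{conv}\{0,r^1,\dots,r^n\}$. At each of the points, $\psi_{B_0}$ is at least $1$ (possibly infinite). The segment between any two of them meets $\epsilon B_0$.*

*Proof* Let $a^i=(1,i,\dots,i^{m-1})$ and $K_i=\operatorname{cone}(a^1,\dots,a^i)$. Let $\mathcal F$ be the set of cones that are facets of at least one of $K_m,\dots,K_n$. We identify each such cone with the $m-1$ indices of its generators. For $F\in\mathcal F$, let $i(F)$ be the largest $i\le n$ for which $F$ is a facet of $K_i$.

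*Counting.* By Gale's evenness condition [23], $F$ is a facet of $K_i$ exactly when each of its maximal runs of consecutive indices that contains neither $1$ nor $i$ has even length. A facet of $K_i$ fails to be a facet of $K_{i+1}$ exactly when it has an odd run that contains $i$ but not $1$. In that case it is not a facet of any later cone either.

It follows that $F\mapsto F\cup\{i(F)+1\}$ is a bijection from $\mathcal F$ to the $m$-subsets of $\{1,\dots,n+1\}$, other than $\{1,\dots,m\}$, that satisfy the evenness condition. Its inverse deletes the largest element. So $\mathcal F$ has $u(m,n)-1$ members.

*Construction.* For each $F\in\mathcal F$, choose a rational point $e_F\notin K_{i(F)}$ very close to a relative interior point of $F$. If these points are close enough, the following hold.

- If $i(F)<n$, then $e_F\in\operatorname{int}K_{i(F)+1}$. Indeed, $a^{i(F)+1}$ lies strictly beyond $F$, so the relative interior of $F$ is interior to $K_{i(F)+1}$.
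- If $F\ne F'$ and $i(F)=i(F')=i$, then $e_F+e_{F'}\in K_i$. Indeed, a sum of relative interior points of two distinct facets is interior to the cone.

Add one more label $F_0$, with $i(F_0)=m-1$ and a rational point $e_{F_0}\in\operatorname{int}K_m$. Note that $e_{F_0}\notin K_{m-1}$.

Put $r^i=a^i/\tau^i$ for a large integer $\tau$. For a fixed vector $e$, as $\tau\to\infty$, we have $\psi_{B_0}(e)=O(\tau^i)$ if $e\in K_i$, and $\psi_{B_0}(e)=\Omega(\tau^{i+1})$ if $e\notin K_i$. So for a suitable integer $\kappa$ independent of $\tau$, the points

$$v_F=\kappa\,e_F/\tau^{i(F)+1}$$

all satisfy $\psi_{B_0}(v_F)\ge1$.

Consider distinct labels $F,F'$ with $i=i(F)\le i'=i(F')$. If $i=i'$, then $\psi_{B_0}(v_F+v_{F'})=O(1/\tau)$. If $i<i'$, choose $M>0$ independent of $\tau$ with $Me_F+e_{F'}\in K_{i+1}$. Then

$$\psi_{B_0}\big(M\tau^{i-i'}v_F+v_{F'}\big)=O(\tau^{i-i'})=O(1/\tau).$$

In both cases the two coefficients have sum at least $1$. Dividing by this sum gives a point of $[v_F,v_{F'}]$ that lies in $\epsilon B_0$ when $\tau$ is large. ∎
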